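\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bad}{\mathrm{bad}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]

\title{A Trap Only Needs a Wall: A Short Proof That\\ Flow Matching Gives No Reward Certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow and score models are trained by regression under the noised data marginals and then sampled by integrating an ODE. Beltran-Velez et al.\ (2026) proved that the first step certifies nothing about the second: a field with arbitrarily small training error can send almost all samples to a prescribed low-reward ball. Their proof straightens the exact flow, follows trajectories through a moving shell, and carries the construction back through the Jacobian of the flow. We give a three-step proof that needs none of these operations. A trajectory cannot leave a shrinking ball if the field points inward strongly enough on its boundary. This condition constrains the field only on a null set, so it can be met at arbitrarily small $L^2$ cost. The proof gives the full statement, for both velocities and scores, and does not require the flow maps to be differentiable. We also show that the bad score can be the exact score of a density uniformly close in ratio to the true one, that every sample can be trapped, and that the worst-case expected reward equals the essential infimum of the reward under the data law.
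\end{abstract}

\section{Introduction}

Flow and score matching (FSM) fit a vector field by least squares under marginals $q_t$ that join Gaussian noise to a data law $q$ \citep{song2021,lipman2023,albergo2023}. Samples are drawn by following the fitted field, and their law $p$ is judged by statistics such as the mean of a reward $r$. One might hope that a small regression error forces $\E_p[r]\approx\E_q[r]$. The principal theoretical result of \citet[Proposition~3.1]{bv2026} is that it does not, and they use this to motivate post-training by reinforcement learning. Their proof is a six-step construction in coordinates adapted to the exact flow.

We ask two questions about it: \textbf{(1)} How much of the construction does the conclusion need? \textbf{(2)} How low can the expected reward go at a given training error?

For the first, we keep their picture of a shrinking sphere and replace its analysis by a sign condition on the sphere itself. The exact velocity is bounded on compact sets, so a sufficiently large inward push overpowers it there, and no trajectory can get out. The size of the push does not depend on how thin a layer it occupies. Thinning the layer therefore removes the training error and leaves the trap intact. The complete proof is in Appendix~\ref{app:main}.

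For the second, we use the fact that the new argument never looks at the flow maps while the perturbation is active. This lets us drop the invertibility of the flow and identify the worst case exactly (Proposition~\ref{prop:exact}). The short proof does not depend on this extension.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Flow and Score Matching.}
Let $\alpha,\beta\in C^1[0,1]$ be positive on $(0,1)$, with $\alpha(0)=\beta(1)=0$ and $\alpha(1)=\beta(0)=1$. For independent $X_1\sim q$ and $X_0\sim\mathcal N(0,I)$ in $\R^d$, write $q_t$ for the law of $X_t=\alpha(t)X_1+\beta(t)X_0$. When $0<t<1$ it has the density
\begin{equation}\label{eq:density}
q_t(x)=(2\pi\beta^2)^{-d/2}\int e^{-\|x-\alpha y\|^2/(2\beta^2)}\,q(dy).
\end{equation}
The exact score is $s_q=\nabla_x\log q_t$ and the exact velocity is $v_q(x,t)=\E[\dot\alpha X_1+\dot\beta X_0\mid X_t=x]$. Differentiating \eqref{eq:density} gives $\beta s_q=-\E[X_0\mid X_t=x]$. Substituting $X_1=(X_t-\beta X_0)/\alpha$ then gives the usual relation
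\begin{equation}\label{eq:sv}
v_q=\frac{\dot\alpha}{\alpha}\,x+\gamma\, s_q,
\qquad
\gamma:=\beta^2\Bigl(\frac{\dot\alpha}{\alpha}-\frac{\dot\beta}{\beta}\Bigr).
\end{equation}
Fix $0<a<b<1$. We use two standard consequences of Gaussian smoothing, valid for every $q$.
\begin{itemize}
\item[(F1)] The densities $q_t$, $t\in[a,b]$, are bounded by $M:=\max_{[a,b]}(2\pi\beta^2)^{-d/2}$.
\item[(F2)] The field $v_q$ and its spatial derivative are continuous on $\R^d\times[a,b]$.
\end{itemize}
The first is immediate from \eqref{eq:density}. The second follows from \eqref{eq:sv}, since the right side of \eqref{eq:density} is positive and smooth in $(x,\alpha,\beta)\in\R^d\times(0,\infty)^2$. (Each derivative of the kernel is bounded in $y$, locally uniformly in these variables.)

\paragraph{The Probability-Flow Sampler.}
The sampler with velocity $v$ draws $\hat X_0\sim\mathcal N(0,I)$, solves $\dot x=v(x,t)$, and outputs $\hat X_1$. A score $s$ is used through the velocity $(\dot\alpha/\alpha)x+\gamma s$. As in \citet{bv2026}, the exact sampler, with $v=v_q$, is taken to be well defined. Its flow map from time $t'$ to time $t$ is $\Phi_{t',t}$. We write $B(z,\rho)$ for an open ball, and all rewards are Borel.

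\section{Motivation: Understanding the No-Certificate Result}\label{sec:statement}

The following is the formal version of the result, which \citet[Appendix~D]{bv2026} call the radial-shell no-certificate construction. We have made one change: they assume that the flow maps are $C^1$ diffeomorphisms, and we only assume that they are homeomorphisms.

\begin{proposition}[No reward certificate]\label{prop:main}
Fix $0<a<b<1$ and suppose that $\Phi_{a,t}$ is a homeomorphism of $\R^d$ for each $t\in[a,1]$. Let $r:\R^d\to[0,1]$ satisfy $r\le\eta$ on a ball $B(x_\star,\rho_\star)$, where $\eta\in[0,1]$. Let $\varepsilon>0$ and $\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] \textbf{Velocity.} Some field $v_\bad$, equal to $v_q$ for $t\notin[a,b]$, satisfies
\[
\sup_{t\in[0,1]}\E_{X\sim q_t}\|v_\bad(X,t)-v_q(X,t)\|^2\le\varepsilon,
\]
while the output law $p$ of its sampler satisfies $\E_p[r]\le\eta+\delta$.
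\item[(ii)] \textbf{Score.} If $\gamma_-:=\inf_{[a,b]}|\gamma|>0$, then some field $s_\bad$, equal to $s_q$ for $t\notin[a,b]$, satisfies
\[
\sup_{t\in[0,1]}\E_{X\sim q_t}\|s_\bad(X,t)-s_q(X,t)\|^2\le\varepsilon,
\]
while the output law $p$ of its sampler satisfies $\E_p[r]\le\eta+\delta$.
\end{enumerate}
The proof is given in Appendix~\ref{app:main}.
\end{proposition}

\paragraph{Where the work was.}
The original proof computes the motion of the bad trajectories. To make that possible, it first cancels the exact drift by passing to the coordinate $\Phi_{a,t}^{-1}(x)$. It then designs a piecewise-linear shell profile matched to the speed of the shell, bounds the time at which each trajectory is caught, and analyzes the motion after capture. The perturbation must afterwards be pushed back through $\nabla\Phi_{a,t}$, and the resulting paths identified with the sampler. Finally, the error is bounded by transporting $q_t$ back to $q_a$ and estimating a Jacobian-weighted shell volume.

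The conclusion, however, only says that trajectories stay inside a set. This can be checked without computing them, and then there is no reason to cancel the drift.

\section{Method: A Barrier on a Null Set}\label{sec:method}

\paragraph{From trajectories to a sign condition.}
Take a ball $B(z,\ell(t))$ in the original coordinates. Let it hold most of the samples at time $a$, and let it shrink by time $b$ into the set that the exact flow sends to low reward. We perturb the velocity by
\begin{equation}\label{eq:delta}
\Delta(x,t)=-K\,g\!\left(\frac{x-z}{\ell(t)}\right)\quad\text{for }t\in[a,b],
\qquad \Delta(x,t)=0\quad\text{otherwise},
\end{equation}
where $g(u)=u$ on the unit sphere. If $K$ exceeds the speed of the exact flow plus the speed of the boundary, nothing escapes from the ball. The values of $g$ off the sphere play no part in this. They alone determine $\int\|g\|^2$, which controls the training error at all times by scaling.

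\paragraph{Using the freedom in $g$.}
A radial choice of $g$ is the gradient of a low, steep step. The sampler responds to the slope of this step, however small its height. Several barriers can also be run in succession. These observations give two refinements.

\begin{proposition}[Nearby densities and complete trapping]\label{prop:refine}
In the setting of Proposition~\ref{prop:main}:
\begin{enumerate}
\item[(i)] The bad score can be chosen so that, for each $t\in[a,b]$, it is the score of a probability density $\tilde q_t$ with $e^{-\varepsilon}\le\tilde q_t/q_t\le e^{\varepsilon}$ everywhere.
\item[(ii)] Both parts of Proposition~\ref{prop:main} also hold with $\delta=0$, using perturbations that are locally bounded and locally Lipschitz in $x$.
\end{enumerate}
\end{proposition}

\paragraph{Beyond invertible flows.}
When $q$ has atoms, the exact flow cannot be invertible at $t=1$. The barrier does not need it to be. Call a perturbation $\Delta$ of $v_q$ \emph{$\varepsilon$-admissible} if it vanishes for $t\notin[a,b]$, is continuous and compactly supported on $\R^d\times[a,b]$ with continuous spatial derivative, and satisfies $\sup_t\E_{q_t}\|\Delta\|^2\le\varepsilon$.

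\begin{proposition}[The exact worst case]\label{prop:exact}
Suppose that the exact sampler has law $q_a$ at time $a$ and that no exact trajectory blows up during $[a,b]$. Suppose also that $\Phi_{b,1}$ is a Borel map, defined almost everywhere, that sends $q_b$ to $q$. Then for every $r:\R^d\to[0,1]$ and every $\varepsilon>0$,
\[
\inf_p\ \E_p[r]=\essinf_{q} r,
\]
where $p$ ranges over the output laws of $\varepsilon$-admissible perturbations.
\end{proposition}

Thus, within this class, a bound on the training error guarantees the same reward for every $\varepsilon>0$. Both propositions are proved in Appendix~\ref{app:ext}.

\section{Related Work}

\paragraph{The no-certificate construction.}
Proposition~\ref{prop:main} is due to \citet{bv2026}, and theirs is the only earlier proof of it that we know. We take from them the idea of concentrating the perturbation near a shrinking sphere. The pullback of the low-reward ball, the use of (F1), and the division by $\gamma$ for scores also appear in their proof. Our contribution is the rescaled perturbation \eqref{eq:delta} in the original coordinates and its analysis by a boundary inequality, which replace the steps listed in Section~\ref{sec:statement}.

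\paragraph{Barriers and vanishing distances.}
Proving invariance from the direction of a field on a boundary is classical \citep{nagumo1942}, and underlies barrier certificates in control \citep{prajna2004}. It is also known in geometry that sets can be moved at negligible integral cost. \citet{ep1993} cut off a Hamiltonian near the moving boundary of a ball to show that the $L^p$ analogues of Hofer's metric degenerate. \citet{mm2005} use a thin compression wave to show that the $L^2$ geodesic distance on diffeomorphism groups vanishes. Our proof applies the same principle, but invokes none of these results.

\paragraph{Limits of score accuracy.}
\citet{li2024} give a smooth score for a one-dimensional Gaussian target that is uniformly accurate, yet leaves a constant total variation error in the ODE sampler. \citet{zhou2026} uses perturbations in the far tails to make the moments of Euler discretizations diverge. \citet{cont2026} explains why stability of the sampler calls for regularity and compression bounds in addition to score accuracy. These statements do not steer the bulk of the samples into a prescribed ball for a general target.

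\section{Conclusions}

The no-certificate result rests on two facts: trapping is decided on the boundary of a set, and the training loss gives that boundary no weight. Two limitations remain. 1) As in the original construction, the Lipschitz constant of the perturbation diverges as $\varepsilon\to0$, so the result does not apply to model classes with a fixed Lipschitz bound. 2) The proof concerns the exact ODE. Noise or a coarse solver step can carry a sample across a thin wall, and we make no claim about such samplers.

\appendix

\section{Proofs for Section~\ref{sec:statement}: Understanding the No-Certificate Result}\label{app:main}

\noindent\emph{Intuition.}
We fix the ball first, the strength $K$ second, and the profile $g$ last.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
\textbf{Step 1: Choose the ball.}
The homeomorphism $\Phi_{b,1}=\Phi_{a,1}\circ\Phi_{a,b}^{-1}$ maps some ball $B(z,\rho)$ into $B(x_\star,\rho_\star)$. A perturbation on $[a,b]$ does not affect $\hat X_a$, so we may fix $R>\rho$ with $\Pr(\hat X_a\in B(z,R))\ge1-\delta$. Let $\ell$ decrease linearly from $\ell(a)=R$ to $\ell(b)=\rho$, and use (F2) to fix
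\[
K>|\dot\ell|+\max\bigl\{\|v_q(x,t)\|:\ \|x-z\|\le R,\ t\in[a,b]\bigr\}.
\]

\medskip\noindent\textbf{Step 2: Nothing leaves the ball.}
Let $g$ be any smooth, compactly supported field with $g(u)=u$ when $\|u\|=1$. Set $v_\bad=v_q+\Delta$, with $\Delta(x,t)=-Kg((x-z)/\ell(t))$ on $[a,b]$ as in \eqref{eq:delta}. Its trajectories are unique by (F2). They cannot blow up on $[a,b]$, because outside a bounded set they follow exact trajectories, which do not.

Suppose a trajectory with $x(a)\in B(z,R)$ meets the sphere $\|x-z\|=\ell(t)$ for the first time at $\tau\in(a,b]$. The left derivative of $\|x(t)-z\|-\ell(t)$ at $\tau$ must then be nonnegative. But with the unit vector $u=(x(\tau)-z)/\ell(\tau)$, this derivative equals
\[
\langle u,\,v_q(x(\tau),\tau)\rangle-K+|\dot\ell|<0 .
\]
Hence $x(t)\in B(z,\ell(t))$ for all $t\in[a,b]$. In particular $x(b)\in B(z,\rho)$, so $r(x(1))\le\eta$. Since $r\le1$ on the remaining event, which has probability at most $\delta$, we get $\E_p[r]\le\eta+\delta$.

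\medskip\noindent\textbf{Step 3: The error is as small as we like.}
For every $t\in[a,b]$, (F1) and scaling give
\[
\E_{X\sim q_t}\|\Delta(X,t)\|^2\le M\int\|\Delta(x,t)\|^2\,dx\le MK^2R^d\int\|g(u)\|^2\,du,
\]
and $M,K,R$ do not depend on $g$. Take a smooth $\varphi:\R\to[0,1]$ supported in $[-\tfrac12,\tfrac12]$ with $\varphi(0)=1$, and let
\[
g(u)=g_n(u):=\varphi\bigl(n(\|u\|^2-1)\bigr)\,u,\qquad n\ge1.
\]
These fields are uniformly bounded, vanish outside $B(0,2)$, and tend to zero off the unit sphere. By dominated convergence $\int\|g_n\|^2\to0$, which proves (i) for large $n$.

For (ii), put $s_\bad=s_q+\Delta/\gamma$ on $[a,b]$ and $s_\bad=s_q$ elsewhere. By \eqref{eq:sv} this induces the same $v_\bad$. Its error is at most $\gamma_-^{-2}$ times the velocity error, so it too is at most $\varepsilon$ for large $n$.
\end{proof}

\section{Proofs for Section~\ref{sec:method}: A Barrier on a Null Set}\label{app:ext}

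Steps 2 and 3 apply to any center, any radii $R>\rho>0$, and any closed subinterval of $[a,b]$, with $\ell$ and $K$ chosen as in Step~1. They use only (F1), (F2), and the absence of blow-up for the exact flow.

\subsection{Nearby densities and complete trapping}

\begin{proof}[Proof of Proposition~\ref{prop:refine}]
For (i), note that $g_n=\nabla G_n$, where
\[
G_n(u):=\frac1{2n}\int_{-\infty}^{n(\|u\|^2-1)}\varphi(s)\,ds\ \in\Bigl[0,\frac1{2n}\Bigr].
\]
Thus $s_\bad=\nabla\log(q_te^{-V_t})$ with $V_t(x):=K\ell(t)\,G_n((x-z)/\ell(t))/\gamma(t)$. The oscillation of $V_t$ is at most $KR/(2n\gamma_-)$, which is below $\varepsilon$ for large $n$. Normalizing $q_te^{-V_t}$ gives $\tilde q_t$.

For (ii), keep $B(z,\rho)$ from Step~1 and put $t_k=a+(b-a)/k$ for $k\ge1$. On $(t_{k+1},t_k]$, use a perturbation $\Delta_k$ from Steps 2 and 3 that carries $B(z,(k+1)\rho)$ into $B(z,k\rho)$, with velocity or score error at most $\varepsilon$. The time intervals are disjoint, so the error bound holds at every time.

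Since $g_n$ vanishes on $B(0,\frac12)$, the field $\Delta_k$ vanishes on $B(z,k\rho/2)$. Only finitely many pieces are therefore nonzero on any bounded set. There the combined field is bounded, Lipschitz in $x$ and piecewise continuous in $t$, so its trajectories are unique.

The exact trajectory from any given state at time $a$ stays in $B(z,k\rho/2)$ throughout $[a,b]$ for some $k$. It is thus also the perturbed trajectory up to time $t_{k+1}$. The pieces $\Delta_k,\dots,\Delta_1$ then bring it into $B(z,\rho)$ at time $b$, so $r(x(1))\le\eta$.
\end{proof}

\subsection{The exact worst case}

\noindent\emph{Intuition.}
We trap the samples near a point where the eventual reward is low on average. A small random translation then prevents them from concentrating on the exceptions.

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Put $m=\essinf_q r$ and $f=r\circ\Phi_{b,1}$, with $f=0$ on the null set where this is undefined. As $q_b$ has a positive density and is sent to $q$, the essential infimum of $f$ for Lebesgue measure is also $m$.

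\medskip\noindent\textbf{Step 1: Lower bound.}
By (F2), the flow of an admissible perturbation from $a$ to $b$ is a $C^1$ diffeomorphism onto its image. Hence $\hat X_b$ has a density, and $\E_p[r]=\E f(\hat X_b)\ge m$.

\medskip\noindent\textbf{Step 2: Trap and translate.}
Fix $\delta\in(0,1)$. By the Lebesgue differentiation theorem, there is a point $z$ with $f(z)\le m+\delta$ at which the mean $\omega(\rho)$ of $|f-f(z)|$ over $B(z,2\rho)$ tends to zero with $\rho$. Choose $R>1$ with $q_a(B(z,R))\ge1-\delta$. For $\rho\in(0,1)$, let $\Delta$ be a barrier from Appendix~\ref{app:main} with radii $R,\rho$ and with $M\int\|\Delta(x,t)\|^2dx\le\varepsilon/4$ for all $t$.

Let $\theta(t)=(t-a)/(b-a)$, and let $\chi$ be smooth, compactly supported and equal to $1$ on $B(z,R+1)$. For $\|h\|<\rho$ and $t\in[a,b]$, define
\[
\Delta_h(x,t)=\Delta(x-\theta h,t)+\chi(x)\bigl[v_q(x-\theta h,t)-v_q(x,t)+\dot\theta h\bigr].
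\]
The first term has $L^2(q_t)$ norm at most $\sqrt\varepsilon/2$. By (F2), the second is bounded by $C\rho$, with $C$ independent of $\rho$. So every $\Delta_h$ is $\varepsilon$-admissible once $\rho$ is small.

If $x(t)$ is a trajectory of $v_q+\Delta$ starting in $B(z,R)$, then $x(t)+\theta(t)h$ stays in $B(z,R+1)$. It is therefore the trajectory of $v_q+\Delta_h$ with the same starting point, and its position at time $b$ is $x(b)+h$.

\medskip\noindent\textbf{Step 3: Average over the translation.}
Let $h$ be uniform on $B(0,\rho)$. For such a trajectory $B(x(b),\rho)\subset B(z,2\rho)$, so for small $\rho$,
\[
\E_h f(x(b)+h)\le f(z)+2^d\omega(\rho)\le m+2\delta.
\]
The other starting points have probability at most $\delta$. By Fubini's theorem, some fixed $h$ gives $\E_p[r]\le m+3\delta$. Letting $\delta\to0$ finishes the proof.
\end{proof}

\end{document}
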